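# Penalized Proximal Gradient Method with Unsynchronized Penalties: Which Coupling Constraints Keep It Stable?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The asynchronous penalized proximal gradient (Asyn-PPG) algorithm of Wang and Hu requires the agents' penalty coefficients to agree at the end of every time slot. We ask what happens when each agent sets its penalty and step-size from its own update count. The coefficients then stay within a bounded factor of one another, yet the iterates can diverge on smooth, strongly convex problems without delays. We determine exactly which feasible sets allow this to be prevented. For scalar agents, they are those made of consensus clusters in which no cluster enters more than one balance equation. For vector agents with coordinatewise coupling, only consensus remains. On every other scalar feasible set, divergence occurs for every matrix describing the set, every smooth strongly convex cost, and almost every feasible start. With step-size $a/n$ at update count $n$, the critical slot width is of order $a$. The worst growth over $K$ slots has exponent exactly $1/2$.

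## I. Introduction

### A. Background and Motivation

Wang and Hu [1] solve linearly coupled composite problems in a slot-based asynchronous network (SAN). Their Asyn-PPG algorithm stores no multiplier. It increases a quadratic penalty, decreases the step-sizes, and attains error $\mathcal O(1/K)$ after $K$ slots. One piece of coordination remains: all penalty coefficients must coincide at the end of each slot. In [1], each agent arranges this by dividing its increments by the number of updates it will make in the slot.

An agent that only reads the latest available state may know neither that number nor the slot index. The natural substitute is its own update count. We call the resulting method *self-timed*. Two observations suggest that self-timing should cause only a bias.

1. *Bounded mismatch:* With slot width $H$, any two counts are within a factor $H$. Unequal penalties merely reweight the private costs, and the reweighted solutions form a bounded set.
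2. *Descent:* Each update is a short proximal gradient step on a strongly convex penalized cost, whose weights change more and more slowly.

We show that the iterates do stay bounded under the two couplings used as examples in [1], namely consensus and a single supply-demand balance. Apart from simple combinations of these two, they need not. Two electricity markets joined by one line already admit divergence.

### B. Literature Review

The synchronous method with increasing penalty was analyzed in [2]. With a fixed common penalty, the asynchronous method is a block descent method on one function. It then converges under partial asynchrony [3], [4], and for strongly convex consensus problems even under total asynchrony [5]. Agent-dependent but fixed regularization was studied in [6].

Step-sizes indexed by local counts are standard in asynchronous stochastic approximation [7]. Stability is proved in [8] under conditions that balance the agents' accumulated steps. There the count scales a fixed vector field, whereas here it also changes the field. Local counts are compatible with gradient tracking for consensus problems [9]. Without such a correction, unequal update rates are known to bias the limit, and rescaling the steps removes the bias [10], [11].

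These works concern convergence or bias. We know of no earlier divergence result for a self-timed penalty method, and no characterization of its stability in terms of the constraints. The effect is dynamic, since diagonally weighted least-squares solutions are bounded uniformly over all weights [12].

Several tools are borrowed. The delay-compensated descent estimate follows [3], [4]. Instability caused by switching between stable systems [13], separation of time scales [14], and positivity of delayed recursions with small gain [15] are classical. Elementary vectors are from [16]. Our two obstructions are the matroids $U_{2,4}$ and $M(K_4-e)$ [17], although no matroid theory is needed.

The contributions are as follows.

- We classify the feasible sets that admit a penalty under which all self-timed runs are bounded (Theorem 3).
- For the remaining sets, we construct polynomially divergent runs in which every agent acts in every slot (Theorem 2).
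- We find the order of the critical slot width and the optimal growth exponent. We also show that synchronizing the counts alone restores the rate $\mathcal O(1/K)$ (Theorem 4).

Section II fixes notation, Section III states the problem, and Section IV presents the algorithm. Section V contains the results, Section VI gives examples, and Section VII concludes. The proofs are in the Appendix.

## II. Preliminaries

### A. Notations

The agents form the set $\mathcal V=\{1,\dots,N\}$, and $x=(x_1,\dots,x_N)$ has blocks $x_i\in\mathbb R^M$. Norms are Euclidean unless stated otherwise. For $S\subseteq\mathcal V$, the matrix $E_S$ keeps the blocks in $S$ and sets the others to zero. The letters $c,C$ denote positive constants that may change from line to line.

### B. Elementary Vectors

Let $\mathcal L_0\subseteq\mathbb R^N$ be a subspace of dimension $d$, and regard the coordinates as linear forms on it. A nonzero $u\in\mathcal L_0$ is *elementary* if $d-1$ linearly independent coordinate forms vanish at $u$. Every vector of $\mathcal L_0$ supported in $\operatorname{supp}u$ is then a multiple of $u$.

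### C. Proximal Mapping

For a closed proper convex $h$ and $\eta>0$, write
$$\operatorname{prox}^\eta_h(v)=\arg\min_z\Big\{h(z)+\frac1{2\eta}\|z-v\|^2\Big\}.$$

## III. Problem Formulation and Network Modeling

### A. The Optimization Problem

As in [1], the problem is
$$\textbf{(P1)}\qquad\min_x\ F(x)=\sum_{i\in\mathcal V}F_i(x_i)\quad\text{subject to}\quad Ax=0,\qquad F_i=f_i+h_i .$$
Put $f(x)=\sum_if_i(x_i)$ and $W=A^\top A$, and let $W_i$ be the $i$th block row of $W$.

**Assumption 1.** Each $f_i$ is $\mu$-strongly convex with $L$-Lipschitz gradient. Each $h_i$ is closed, proper and convex. The relative interior of $\operatorname{dom}F$ meets $\ker A$.

Consequently (P1) has a solution $x^*$ and a multiplier $\lambda^*$, and
$$F(x)-F(x^*)\ge-\|\lambda^*\|\,\|Ax\|.\tag{1}$$

**Assumption 2.** $A=A_0\otimes I_M$, and $A_0$ has no zero column.

For $M=1$, this only removes uncoupled agents. Write $\mathcal L_0=\ker A_0$ and $\mathcal L=\ker A$. Let $\Pi$ be the orthogonal projector onto $\mathcal L$, and $\Pi_S$ the orthogonal projector onto $\{y\in\mathcal L:E_Sy=y\}$. Assumption 2 gives $\Pi_{\{i\}}=0$: no agent can move alone without violating the constraints.

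### B. Two Classes of Coupling Constraints

Choose scale factors $s_i\ne0$. A *cluster* is a set of agents whose values $s_ix_i$ are required to agree. A *market* is a family of disjoint clusters whose common values are required to sum to zero. Thus a market with one cluster pins that cluster at zero.

**Definition 1.** $\mathcal L_0$ is of *market type* if, for some scale factors, it is defined by a partition of $\mathcal V$ into markets and stand-alone clusters. It is of *consensus type* if this can be done with only one cluster in each market.

To write these constraints as a matrix, order the agents of each cluster. The *standard matrix* has a row $s_ix_i-s_jx_j$ for each pair of consecutive agents in a cluster. For each market, it also has a row summing $s_ix_i$ over the first agents of its clusters.

### C. Slot-based Asynchronous Network

We use the SAN of [1]. Slot $m\ge0$ consists of the integers in $[t_m,t_{m+1})$, where $t_m=mH$. Agent $i$ acts at the instants of its clock $\mathcal T_i$, at least once per slot. Throughout slot $m$, all agents use the snapshot $x(\tau(t))$, where $\tau(t)=\tau_m\in[t_m-H,t_m]$. The SAN is *delay-free* if $\tau_m=t_m$ for all $m$. We set $x(t)=x^0\in\operatorname{dom}F$ for $t\le0$.

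## IV. Self-Timed Penalized Proximal Gradient Algorithm

**Algorithm 1 (Self-timed Asyn-PPG).** Fix $a,\beta>0$ and a positive integer $n_0$. Agent $i$ keeps
$$n_i(t)=n_0+|\mathcal T_i\cap[0,t)|,\qquad\eta_i(t)=\frac a{n_i(t)},\qquad\rho_i(t)=\beta n_i(t).$$
At $t\in\mathcal T_i$ it sets
$$x_i(t+1)=\operatorname{prox}_{h_i}^{\eta_i(t)}\Big(x_i(t)-\eta_i(t)\big[\nabla f_i(x_i(t))+\rho_i(t)W_ix(\tau(t))\big]\Big).\tag{2}$$
At other instants, $x_i(t+1)=x_i(t)$.

The state update (2) is that of [1], and only the parameter rule differs. The *synchronized version* of Algorithm 1 uses $n_i(t)=n_0+m$ throughout slot $m$. In both versions, $\eta_i\rho_i=\gamma:=a\beta$. We always assume that the parameters are *admissible*:
$$\omega:=\gamma\|A\|^2\le\frac1{8H},\qquad n_0\ge2aL.\tag{3}$$

Let $\Delta(t)=x(t+1)-x(t)$ and define
$$\Phi_t(x)=\sum_i\eta_i(t)F_i(x_i)+\frac\gamma2\|Ax\|^2,\qquad\mathcal E_m=\sum_{t=t_{m-1}}^{t_{m+1}-1}\|\Delta(t)\|^2,$$
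$$V(t)=\Phi_t(x(t))+\frac\omega2\sum_{k=1}^{2H-1}(2H-k)\|\Delta(t-k)\|^2.$$
At $t=t_{m+1}$, the second term of $V$ is at most $\mathcal E_m/8$.

**Proposition 1 (Descent).** Consider (2) with convex $L$-smooth $f_i$ and any parameters satisfying $\eta_i(t)L\le1/2$, $\eta_i(t)\rho_i(t)=\gamma$ and $\omega\le1/(8H)$. Then
$$V(t+1)\le V(t)-\tfrac12\|\Delta(t)\|^2+(\Phi_{t+1}-\Phi_t)(x(t+1)).\tag{4}$$
Let $\hat\Phi_m$ be formed like $\Phi_t$, using each agent's last step-size in slot $m$. Then some $\xi\in\partial\hat\Phi_m(x(t_{m+1}))$ satisfies
$$\|\xi\|^2\le2\mathcal E_m.\tag{5}$$

*Proof.* See Appendix A.

Let $E(t)$ select the agents active at $t$. We also need the linear system
$$x(t+1)=x(t)-E(t)\big(g(t)+\gamma Wx(\tau(t))\big),\qquad t\ge t',\tag{6}$$
with an arbitrary force $g$ and an arbitrary history up to time $t'$.

**Proposition 2 (Linear Response).** There are $C$ and $\chi\in(0,1)$, depending only on $A,\gamma,H$, such that the following hold.

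1. With $r'=\max_{t'-2H\le t\le t'}\|Ax(t)\|$,
$$\|Ax(t)\|\le C\chi^{t-t'}r'+C\sum_{s=t'}^{t-1}\chi^{t-s}\|g(s)\|,\qquad\|x(t)-x(t')\|\le Cr'+C\sum_{s=t'}^{t-1}\|g(s)\|.$$
2. Let $t'$ be a slot boundary and $T$ a positive even integer. For zero history and constant force $g$, define $\Gamma g=-x(t'+TH)$. Then
$$\|\Gamma\|\le CT,\qquad\|A\Gamma\|+\|\Gamma A^\top\|\le C,\qquad\langle g,\Gamma g\rangle\ge\tfrac T8\|g\|^2\quad(g\in\mathcal L).$$

*Proof.* See Appendix B.

## V. Main Result

**Definition 2.** The matrix $A$ is *clock-stable* if every run of Algorithm 1 is bounded, for all costs satisfying Assumption 1 with Lipschitz $h_i$, all SANs, all admissible parameters, and all starts.

### A. Couplings That Keep the Iterates Bounded

**Theorem 1.** Suppose that, up to permutations, $A_0$ is block diagonal and each block satisfies one of the following:

1. its kernel has dimension at most one;
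2. it is the standard matrix of a market, and $M=1$.

Then $A$ is clock-stable.

*Proof.* See Appendix C.

### B. Construction of Divergent Clocks

The construction rests on one observation. If only agent $i$ runs fast, the constraints hold the state almost still while the weight $1/n_i$ of that agent falls. The clocks can therefore set the weights first, and then choose which agents may move.

A *program* is a nonempty finite list of phases, each consisting of a set $S\subseteq\mathcal V$ and a positive duration. Starting from $\nu=\mathbf 1$ and $y\in\mathcal L$, it generates the flow
$$\dot\nu=\mathbf 1_S,\qquad\dot y=-a\,\Pi_S\,G(y,\nu),\qquad G_i(y,\nu)=\nabla f_i(y_i)/\nu_i.\tag{7}$$
Let $\Psi:\mathcal L\to\mathcal L$ send the initial $y$ to the final one. The program is *balanced* if all $\nu_i$ end equal. Its *length* is its total duration. Its *load* is $a$ times the total duration of the phases with $\Pi_S\neq0$.

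For maps on $\mathcal L$, put $\|\mathcal M\|_*=\sup_y\|\mathcal M(y)\|/(1+\|y\|)$. A Lipschitz map $\mathcal M$ is *realizable* if, for every $\varepsilon>0$ and $a\ge1/\mu$, some balanced program has $\|\Psi-\mathcal M\|_*\le\varepsilon$, with length and load bounded independently of $a$.

Let $\hat x_i=\arg\min f_i$. For an elementary $u\in\mathcal L_0$ and $i\in\operatorname{supp}u$, the *pivot* along $u$ on agent $i$ is
$$y\longmapsto y-\frac u{u_i}\otimes(y_i-\hat x_i).\tag{8}$$

**Lemma 1.** Compositions of realizable maps are realizable, and so are their Lipschitz limits in $\|\cdot\|_*$. For $\emptyset\ne J\subseteq S$ and $\theta>0$, the time-$\theta$ map of
$$\dot y=-\Pi_SE_J\nabla f(y)\tag{9}$$
is realizable. Every pivot is realizable.

*Proof.* See Appendix D.

An *expanding map* has the form $\mathcal X(y)=\bar y+\kappa P(y-\bar y)$, where $\bar y\in\mathcal L$, $\kappa>1$, and $P$ is a nonzero linear projection on $\mathcal L$, possibly oblique.

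**Lemma 2.** If $\mathcal L_0$ is not of market type, some composition of pivots is an expanding map with $\kappa\ge2$.

*Proof.* See Appendix E.

**Lemma 3.** Let $\mathcal X$ be expanding, let $1<\kappa'<\kappa$, and let $x^0\in\mathcal L$ satisfy $P(x^0-\bar y)\ne0$. There is an $\varepsilon>0$, depending only on these data, with the following property.

Suppose all $h_i=0$, $a\ge1/\mu$, and a balanced program of length at most $\ell$ and load at most $\ell'$ has $\|\Psi-\mathcal X\|_*\le\varepsilon$. Let $H\ge Ca$, where $C$ depends only on $\varepsilon,\ell,\ell'$ and the problem. Then, for every admissible $\beta$ and all sufficiently large $n_0$, there is a delay-free SAN of width $H$ on which Algorithm 1 satisfies
$$\liminf_{K\to\infty}K^{-\sigma}\|x(t_K)\|>0,\tag{10}$$
with $\sigma=\log\kappa'/\log(\ell+2)$.

*Proof.* See Appendix F.

**Theorem 2.** Let all $h_i=0$. Say that *divergence occurs from $x^0$* if there are $C,\sigma>0$ such that, for every $a\ge1/\mu$, every integer $H\ge Ca$, every admissible $\beta$ and all sufficiently large $n_0$, (10) holds on some delay-free SAN of width $H$.

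1. If $\mathcal L_0$ is not of market type, then for all costs satisfying Assumption 1, divergence occurs from every $x^0\in\mathcal L$ outside a proper affine subspace.
2. If $M\ge2$ and $\mathcal L_0$ is not of consensus type, then divergence occurs for some strongly convex quadratic costs and some $x^0\in\mathcal L$.

*Proof.* See Appendix G.

**Remark 1.** The clocks constructed here give all agents exactly equal counts infinitely often. Moreover, $\|Ax(t_K)\|=\mathcal O(K^{-1/2})$ by (11) and Theorem 4.1 below. Monitoring the constraint violation therefore does not reveal the divergence.

### C. Classification and Sharpness

**Theorem 3.** Let $\mathcal L_0\subseteq\mathbb R^N$ be a subspace containing no coordinate vector. A clock-stable matrix $A_0\otimes I_M$ with $\ker A_0=\mathcal L_0$ exists if and only if

- $M=1$ and $\mathcal L_0$ is of market type, or
- $M\ge2$ and $\mathcal L_0$ is of consensus type.

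*Proof.* In these cases, the standard matrix satisfies Theorem 1. In all other cases, Theorem 2 applies to every $A_0$ with kernel $\mathcal L_0$. ∎

**Theorem 4.** Under Assumption 1, the following hold for every $A$, every SAN and all admissible parameters.

1. Algorithm 1 satisfies $\|x(t_K)\|=\mathcal O(\sqrt K)$. For every $\sigma<1/2$, some run with $N=4$, $M=1$ and $F_i(x_i)=x_i^2/2$ satisfies (10).
2. If $a\mu>8H$, the iterates of Algorithm 1 are bounded.
3. If $a\mu>16$, the synchronized version satisfies
$$|F(x(t_K))-F(x^*)|+\|Ax(t_K)\|=\mathcal O(1/K).$$

*Proof.* See Appendix H.

**Remark 2.** For a fixed problem covered by Theorem 2, part 2 shows that the smallest slot width permitting divergence is $\Theta(a)$. When $a\mu>16$ and $H\ge Ca$, the same costs, clocks and constants give divergence with local counts and rate $\mathcal O(1/K)$ with a common count.

The step-sizes of [1, Theorem 2], with constant $Q_m$, correspond to $a\ge H/\mu$. Part 3 shows that this factor $H$ is unnecessary under synchronization. Without synchronization, it is exactly the order needed for boundedness.

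## VI. Illustrative Examples

### A. Consensus and a Single Market

The incidence matrix of a connected graph has a one-dimensional kernel, and the $\ell_1$-norm is Lipschitz. Theorem 1.1 thus covers the strongly convex distributed LASSO problem of [1] on any connected graph. The supply-demand equation of [1] is a market whose clusters are single agents, so it is clock-stable by Theorem 1.2.

If three or more agents trade two goods, the same equation has $M=2$. Theorem 2.2 then gives divergence for suitable costs that couple the goods.

### B. Two Markets Joined by a Line

Let $x_1,x_2$ be generation and demand at one bus, $x_3,x_4$ those at another, and $x_5$ the flow between the buses:
$$x_1-x_2=x_5=x_4-x_3.$$
Take $f_i=x_i^2/2$. Pivots on agents $2,5,3,5$ give
$$(1,1,0,0,0)\to(1,0,0,1,1)\to(1,1,1,1,0)\to(2,1,0,1,1)\to(2,2,0,0,0).$$
In each step, three agents run fast, and the one with the smallest count reaches its private optimum. After four steps the state has doubled.

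## VII. Conclusion

Synchronization of the penalties protects the stability of Asyn-PPG as well as its accuracy. It can be dropped without risking divergence, for all admissible parameters, only under consensus constraints and, for scalar agents, disjoint markets.

Our positive result for self-timed runs gives boundedness, not optimality. Two questions remain open: which nonstandard matrices with a market-type kernel are clock-stable, and what happens for vector couplings outside Assumption 2.

## Appendix

### A. Proof of Proposition 1

For an active agent, (2) means
$$-\Delta_i(t)-\eta_i(t)\nabla f_i(x_i(t))-\gamma W_ix(\tau(t))\in\eta_i(t)\,\partial h_i(x_i(t+1)).$$
Convexity of $h_i$ and smoothness of the other terms give
$$\Phi_t(x(t+1))-\Phi_t(x(t))\le\Big(-\frac34+\frac\omega2\Big)\|\Delta(t)\|^2+\omega\|\Delta(t)\|\,\|x(t)-x(\tau(t))\|.$$
Since $t-\tau(t)\le2H-1$, the last term is at most
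$$\frac\omega2\sum_{k=1}^{2H-1}\big(\|\Delta(t)\|^2+\|\Delta(t-k)\|^2\big).$$
Adding the change in the second term of $V$ cancels the past increments. The remaining coefficient of $\|\Delta(t)\|^2$ is at most $-3/4+2H\omega\le-1/2$. This proves (4).

Let $t^i$ be agent $i$'s last action in slot $m$. The inclusion above yields the subgradient
$$\xi_i=-\Delta_i(t^i)+\eta_i(t^i)\big[\nabla f_i(x_i(t^i+1))-\nabla f_i(x_i(t^i))\big]+\gamma W_i\big(x(t_{m+1})-x(\tau_m)\big).$$
The map $I-\eta_i\nabla f_i$ is nonexpansive. Hence $\|\xi\|\le(1+\omega\sqrt{2H})\sqrt{\mathcal E_m}$, which gives (5). ∎

### B. Proof of Proposition 2

First let $g=0$. During the first $4H$ steps, all residuals $Ax(t)$ and increments are $\mathcal O(r')$. Apply Proposition 1 with $F=0$ from a slot boundary in $[t'+2H,t'+3H]$, where $V=\mathcal O(r'^2)$. Since $\|Ax\|\le C\|Wx\|$, (4) and (5) give
$$V(t_{m+1})\le C\mathcal E_m\le2C\big(V(t_{m-1})-V(t_{m+1})\big).$$
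Thus $V$ decays geometrically. Superposing the responses to the individual $g(s)$ proves the residual bound. Summing $\|\Delta(t)\|\le\|g(t)\|+C\|Ax(\tau(t))\|$ proves the displacement bound.

The bounds on $\Gamma$ and $A\Gamma$ follow from part 1. If $g=\gamma W\zeta$, then $x+\zeta$ solves the unforced system with constant history $\zeta$, so $\|\Gamma g\|\le C\|A\zeta\|$. This bounds $\Gamma A^\top$, because $W$ and $A^\top$ have the same range.

Finally, let $g\in\mathcal L$, and apply Proposition 1 with $\eta_i=1$, $f_i=\langle g_i,\cdot\rangle$ and $h_i=0$. Now $V(t')=0$ and $\|\xi\|=\|g+\gamma Wx\|\ge\|g\|$. Hence $V$ falls by at least $\|g\|^2/4$ every two slots. The claim follows from $\langle g,x(t)\rangle\le V(t)$. ∎

### C. Proof of Theorem 1

The blocks evolve independently, so assume there is only one. Put $R(t)=1+\max_{s\le t}\|x(s)\|$. The run solves (6) with
$$g_i(t)=\eta_i(t)\big(\nabla f_i(x_i(t))+\mathcal O(1)\big),$$
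because the subgradients of $h_i$ are bounded. Also $c/t\le\eta_i(t)\le C/t$ for $t\geq1$. Proposition 2 therefore gives, for any $A$,
$$\|Ax(t)\|+\|\Delta(t)\|=\mathcal O(R(t)/t).\tag{11}$$

*Step 1: one window.* Fix a large even $T$. Constants below are independent of $T$ unless marked. Let $t$ be a slot boundary beyond a sufficiently large threshold $t^*(T)\ge T^2$. Put
$$R=R(t),\quad y=\Pi x(t),\quad y'=\Pi x(t+TH),\quad\bar g_i=\eta_i(t)\big(\nabla f_i(y_i)-\nabla f_i(0)\big).$$
By (11), throughout $[t,t+TH]$ we have
$$R(s)\le2R,\qquad x(s)-y=\mathcal O(TR/t),\qquad g(s)-\bar g=\mathcal O(TR/t^2+1/t).$$
Split the solution of (6) into the unforced continuation, the response to $\bar g$, and the response to $g(s)-\bar g$. Proposition 2 gives
$$y'=y-\Pi\Gamma\bar g+\mathcal O((R+T)/t).\tag{12}$$
Since $\Gamma A^\top$ is bounded, we may replace $\bar g$ in (12) by any $\hat g=\mathcal O(R/t)$ with $\Pi\hat g=\Pi\bar g$.

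We claim that, in a fixed norm $|\cdot|$ on $\mathcal L$,
$$|y'|\le(1-cT/t)|y|+C(R+T)/t.\tag{13}$$

*Step 2: kernel of dimension at most one.* Dimension zero is trivial. Otherwise let the unit vector $u$ span $\mathcal L_0$, write $y=u\otimes z$, and take $\hat g=\Pi\bar g$. We have $\Gamma=\Gamma_0\otimes I_M$ with $T/8\le u^\top\Gamma_0u\le CT$. The main term of (12) is
$$z\mapsto z-(u^\top\Gamma_0u)\big(\nabla\psi(z)-\nabla\psi(0)\big),\qquad\psi(z)=\sum_i\eta_i(t)f_i(u_iz).$$
The strong convexity and smoothness constants of $\psi$ are both of order $1/t$. This gradient step fixes zero and contracts by $1-cT/t$, proving (13).

*Step 3: a market.* Write $v_{k,j}=s_{k,j}x_{k,j}$ for the $j$th of the $N_k$ agents in cluster $k$. Up to sign, the residuals are
$$r_0=-\sum_kv_{k,1},\qquad r_{k,j}=v_{k,j}-v_{k,j+1}\quad(1\le j<N_k).$$
Set $r_{k,0}=r_0$ and $r_{k,N_k}=0$. In (6), an action of agent $(k,j)$ changes $v_{k,j}$ by
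$$\gamma s_{k,j}^2\,(r_{k,j-1}-r_{k,j})(\tau(t))-s_{k,j}g_{k,j}.\tag{14}$$
This amount is subtracted from $r_{k,j-1}$ and, if $j<N_k$, added to $r_{k,j}$. The residuals are thus the nodes of a tree, with exchanges along its edges.

Let the force $g^{(l)}$ equal $s_{l,N_l}$ at the last agent of cluster $l$, and zero elsewhere. Under this force, each residual $r$ obeys
$$r(t+1)=r(t)-d(t)r(\tau(t))+\iota(t),\qquad0\le d(t)\le\omega.$$
The bound on $d$ holds because the diagonal entries of $\gamma AA^\top$ are at most $\omega$. The inflow $\iota$ is a nonnegative combination of delayed neighboring residuals. At $r_{l,N_l-1}$, it also includes $s_{l,N_l}^2$ whenever the forced agent acts.

Starting from zero history, induction shows that all residuals are nonnegative and
$$r(t+1)\ge\Big(1-\frac1{2H}\Big)r(t)+\iota(t).\tag{15}$$
Indeed, the earlier instances of (15) give $r(\tau(t))\le(1-\frac1{2H})^{-(2H-1)}r(t)\le e\,r(t)$, and $e\omega\le1/(2H)$.

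Every agent acts in every slot. By (15), the forced residual stays above a positive constant after one slot, and such a bound passes to each neighbor within two more slots. After $2N$ slots, all residuals in every snapshot are therefore at least $c$. By (14), $v_{k,N_k}$ gains at least $c(T-2N)$ over the window for each $k\ne l$.

Identify $y\in\mathcal L$ with its cluster values $z$, which sum to zero. Let column $l$ of a matrix $B$ list the cluster values of $-\Pi\Gamma g^{(l)}$. The columns of $B$ sum to zero, and its entries are $\mathcal O(T)$. Since $A\Gamma$ is bounded, applying $\Pi$ changes the response by only $\mathcal O(1)$. Hence $B_{kl}\ge cT$ for $k\neq l$ and large $T$.

Take
$$\hat g=\sum_l\Big(\sum_j\bar g_{l,j}/s_{l,j}\Big)g^{(l)}.$$
It has the same inner product as $\bar g$ with every vector of $\mathcal L$, so $\Pi\hat g=\Pi\bar g$. By Assumption 1, the inner sum equals $\delta_lz_l$ for some $\delta_l\in[c/t,C/t]$. The main term of (12) is therefore $(I+B\operatorname{diag}\delta)z$. This matrix is column-stochastic, with all entries at least $cT/t$. It contracts zero-sum vectors in the $\ell_1$-norm by $1-cT/t$, proving (13).

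*Step 4: iteration.* Use consecutive windows after $t^*$, and let $Y$ be the largest $|y|$ at a window start so far. Within each window, $\|x(s)-y\|\le R/2$. Hence $R\le CY+C_T$, where only $C_T$ depends on $T$. For sufficiently large $T$, (13) gives
$$|y'|\le\Big(1-\frac{cT}{2t}\Big)Y+\frac{C_T'}t\le\max\Big\{Y,\frac{2C'_T}{cT}\Big\}.$$
Thus $Y$ and $R$ remain bounded. ∎

### D. Proof of Lemma 1

Multiplying the initial $\nu$ and all durations by the same factor leaves the map of (7) unchanged. Balanced programs can therefore be concatenated after rescaling the second one. The approximation errors are controlled by the Lipschitz constants of the target maps. Closure under limits is immediate.

To approximate (9), use the following program.

1. Run each singleton $\{j\}$, $j\in S\setminus J$, for duration $b$.
2. Run $S$ for duration $e^{\theta/a}-1$.
3. Use singleton phases to raise every $\nu_i$ to $b+e^{\theta\mu}$.

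Singleton phases leave $y$ fixed. The length is at most $N(b+e^{\theta\mu})$, and the load is at most $\theta e^{\theta\mu}$. In step 2, let $\nu_J$ be the common counter of $J$, and use the time variable $s=a\log\nu_J\in[0,\theta]$. Then
$$\frac{dy}{ds}=-\Pi_S\Big(E_J+\frac{\nu_J}{\nu_J+b}E_{S\setminus J}\Big)\nabla f(y),\qquad\nu_J\le e^{\theta\mu}.$$
By Grönwall's inequality, the resulting map tends to that of (9) in $\|\cdot\|_*$ as $b\to\infty$, uniformly in $a\ge1/\mu$.

For $S=\operatorname{supp}u$ and $J=\{i\}$, the flow (9) moves along $u\otimes\mathbb R^M$ and satisfies $\dot y_i=-(u_i^2/\|u\|^2)\nabla f_i(y_i)$. Strong convexity makes its time-$\theta$ map converge to (8) in $\|\cdot\|_*$ as $\theta\to\infty$. ∎

### E. Proof of Lemma 2

It suffices to treat the linear parts of the pivots for $M=1$, and then tensor with $I_M$. Choose a basis of coordinate forms on $\mathcal L_0$, and expand every coordinate as $x_i=\sum_b\alpha_{ib}x_b$. Call a row of $\alpha$ *mixed* if it has at least two nonzero entries.

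Agents with proportional nonzero rows form clusters, and a zero row pins its agent. If there is no mixed row, $\mathcal L_0$ is of consensus type. Suppose next that any two mixed rows are proportional or have disjoint supports. Each class of mixed rows then gives one equation among clusters, and no cluster occurs in two such equations. The coefficients can be absorbed into the scale factors, so $\mathcal L_0$ is of market type.

We may therefore choose nonproportional mixed rows $i,j$ whose supports meet. A *slice* is obtained by setting some basic coordinates to zero. Elementary vectors of a slice are elementary in $\mathcal L_0$.

*Case 1: the two rows are not proportional on their common support.* Keep two common basic coordinates on which their minor is nonzero. On this plane, those coordinates and $x_i,x_j$ are pairwise nonproportional. Up to scaling, the four forms are
$$p,\quad q,\quad p-q,\quad p-\kappa q,\qquad\kappa\notin\{0,1\}.$$
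Reordering them transforms the cross-ratio $\kappa$ by compositions of $\kappa\mapsto1/\kappa$ and $\kappa\mapsto1-\kappa$. We may thus assume $\kappa\ge2$. In coordinates $(p,q)$, use
$$(1,0)\xrightarrow{\,p-q\,}(1,1)\xrightarrow{\,p-\kappa q\,}(\kappa,1)\xrightarrow{\,q\,}(\kappa,0).$$
Each arrow names the form set to zero. Each displacement annihilates $p$ or $q$, so it is elementary.

*Case 2: the two rows are proportional on their common support.* If each row has an index outside the other's support, keep those two basic coordinates and one common coordinate. Otherwise one support strictly contains the other. In that event, keep two coordinates from the smaller support and one from the difference. In either event, we obtain a three-dimensional slice carrying, up to scaling, the five coordinate forms
$$r,\quad p,\quad r-p,\quad q,\quad r-q.$$
Here $r$ is the common basic coordinate in the first event, and the coordinate of the row with smaller support in the second. In coordinates $(r,p,q)$, use
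$$(0,1,0)\xrightarrow{\,r-p\,}(1,1,1)\xrightarrow{\,r\,}(0,1,1)\xrightarrow{\,r-q\,}(1,2,1)\xrightarrow{\,r\,}(0,2,0).$$
Each displacement annihilates one of $p,r-p$ and one of $q,r-q$, so it is elementary. Put $\kappa=2$.

In both cases, pivots send an elementary vector $u$ to $\kappa u$. Choose $d-1$ independent coordinates vanishing at $u$, and one coordinate $b$ with $u_b\ne0$. They form a basis whose dual basis consists of elementary vectors. Pivoting on the first $d-1$ coordinates along their dual vectors gives $P:y\mapsto(y_b/u_b)u$.

Follow these pivots by the sequence above. The composition is affine with linear part $\kappa P$. It has a fixed point $\bar y$, since $1$ is not an eigenvalue of $\kappa P$. ∎

### F. Proof of Lemma 3

*Step 1: expansion survives errors.* Suppose $y^0=x^0$ and points $y^j\in\mathcal L$ satisfy
$$\|y^{j+1}-\mathcal X(y^j)\|\le3\varepsilon(1+\|y^j\|).\tag{16}$$
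Put $w_j=\|P(y^j-\bar y)\|$ and
$$b=\max\Big\{\frac{1+\|y^0\|}{w_0},\ \frac{1+\|\bar y\|}{w_0}+\kappa+1\Big\}.$$
Choose $\varepsilon$ so that $3\varepsilon b\le1$ and $3\varepsilon b\|P\|\le\kappa-\kappa'$. If $1+\|y^j\|\le bw_j$ and $w_j\ge w_0$, then (16) gives
$$w_{j+1}\ge\kappa'w_j,\qquad1+\|y^{j+1}\|\le1+\|\bar y\|+(\kappa+1)w_j\le bw_{j+1}.$$
By induction, $w_j\ge(\kappa')^jw_0$.

*Step 2: finite speed ratio.* For a phase $S$, let $p_i=1$ on $S$ and $p_i=1/H$ elsewhere, and put $\Lambda=\operatorname{diag}(p)\otimes I_M$. Let the columns of $Z$ be an orthonormal basis of $\mathcal L$. Consider
$$\dot\nu=p,\qquad\dot y=-a\Sigma\,G(y,\nu),\qquad\Sigma=Z(Z^\top\Lambda^{-1}Z)^{-1}Z^\top.\tag{17}$$
Since $Z^\top\Lambda^{-1}Z=I+(H-1)Z^\top E_{\mathcal V\setminus S}Z$, diagonalization gives $\|\Sigma-\Pi_S\|\le C/H$. The counters in (7) and (17) are at least one and differ by at most $\ell/H$. The two vector fields for $y$ thus differ by at most $C(a/H)(1+\|y\|)$.

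The Lipschitz constant of (7) has time integral at most $L\ell'$. By Grönwall's inequality, the map $\Psi_H$ of (17) satisfies $\|\Psi_H-\Psi\|_*\le Ca/H$ whenever $H\geq a$. Here $C$ depends only on $\ell,\ell'$ and the problem. Choose the constant in the lemma so that this error is at most $\varepsilon$ and $H\ge\max\{2,a\}$.

*Step 3: one period of the discrete run.* From here on, constants may depend on everything except the counts and the state. Suppose a slot begins with all counts equal to $n\ge n_0$ and with state $x$ satisfying
$$\|Ax\|\le n_0^{-1/2}R,\qquad R=1+\|x\|.\tag{18}$$
Implement a phase of duration $d$ by $\lfloor dn/H\rfloor$ delay-free slots. In each, the agents in $S$ act $H$ times and the others act once. Since the program is balanced, the final counts differ by $\mathcal O(1)$. Equalize them with $\mathcal O(1)$ more slots, in which lagging agents act twice and the others once. This completes one *period*. For large $n_0$, the new common count is at most $(\ell+2)n$.

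Write $x^m$ and $n\nu^m$ for the state and counts after $m$ slots of the period. Within a slot, the state moves by $\mathcal O(\|Ax^m\|+(1+\|x^m\|)/n)$. Summing the updates gives
$$x^{m+1}=x^m-\gamma H\Lambda Wx^m-\frac{aH}n\Lambda G(x^m,\nu^m)+\mathcal O\Big(\frac{\|Ax^m\|}n+\frac{1+\|x^m\|}{n^2}\Big).\tag{19}$$
The same formula holds in the equalizing slots, with $H\Lambda$ listing the numbers of actions.

By (3), $I-\gamma H\Lambda W$ is nonexpansive in the norm $\|\Lambda^{-1/2}\cdot\|$. There are $\mathcal O(n)$ slots and $\mathcal O(1)$ changes of $\Lambda$, so $\|x^m\|=\mathcal O(R)$ throughout the period. On the range of $A$, the matrix $I-\gamma HA\Lambda A^\top$ has norm at most a fixed $\chi<1$. Multiplying (19) by $A$ therefore yields
$$\|Ax^m\|\le\chi^m\|Ax\|+\mathcal O(R/n).\tag{20}$$

The matrix $\Sigma\Lambda^{-1}$ is a projection onto $\mathcal L$, and $\Sigma W=0$. Thus $\tilde y^m=\Sigma\Lambda^{-1}x^m$ differs from $x^m$ by $\mathcal O(n_0^{-1/2}R)$. Within a phase, it satisfies
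$$\tilde y^{m+1}=\tilde y^m-\frac Hn\,a\Sigma G(\tilde y^m,\nu^m)+\mathcal O(n_0^{-1/2}R/n).$$
This is a perturbed Euler scheme for (17) with step $H/n$. Rounding, changes of projection and the equalizing slots contribute $\mathcal O(n_0^{-1/2}R)$ in total. By the discrete Grönwall inequality, the run stays within $\mathcal O(n_0^{-1/2}R)$ of the solution of (17) started at $\Pi x$.

Along that solution, $\|\dot y\|\le C(1+\|y\|)$, so $1+\|y\|$ stays between $cR$ and $CR$. For large $n_0$, the same holds for $1+\|x^m\|$. The period has at least $cn$ slots, so (20) makes its final residual $\mathcal O(R/n)$. Hence (18) holds again at the start of the next period.

*Step 4: repetition.* Condition (18) holds initially because $x^0\in\mathcal L$. Let $y^j$ be the orthogonal projection onto $\mathcal L$ of the state at the start of period $j$. For large $n_0$, Steps 2 and 3 give (16). If slot $K$ lies in period $j$, then
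$$K\le n_0(\ell+2)^{j+1},\qquad1+\|x(t_K)\|\ge c(\kappa')^j.$$
These inequalities prove (10). ∎

### G. Proof of Theorem 2

For part 1, Lemmas 1 and 2 give a realizable expanding map. Apply Lemma 3 with $\kappa'=3/2$ to any $x^0\in\mathcal L$ outside $\bar y+\ker P$. The bounds on length and load are independent of $a$, and hence so are $C$ and $\sigma$.

For part 2, Appendix E shows that there is a mixed row. Keep two basic coordinates in its support. On this two-dimensional slice, three agents, numbered $1,2,3$, have scaled values satisfying $z_1+z_2+z_3=0$. Let $u^{ij}$ be the elementary vector of the slice with $z_i=1$, $z_j=-1$ and third value zero.

Give these agents the costs $\frac12z_i^\top Q_iz_i$, with
$$Q_1=\begin{pmatrix}1&8\\8&65\end{pmatrix}\oplus I_{M-2},\quad Q_2=\begin{pmatrix}1&7\\7&50\end{pmatrix}\oplus I_{M-2},\quad Q_3=\operatorname{diag}(\delta,\delta^{-1},\dots,\delta^{-1}).$$
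Give the other agents the costs $\frac12\|x_i\|^2$. All these costs are strongly convex, and $\Omega=(Q_1+Q_2)^{-1}Q_2$ has $\Omega_{11}=(115-105)/5=2$. By Lemma 1, each of the following maps is realizable.

1. Project onto $u^{13}\otimes\mathbb R^M$ by pivots, as in Appendix E. The three values become $(z,0,-z)$.
2. Run (9) with $S=\operatorname{supp}u^{12}$ and $J=\{1,2\}$, and let $\theta\to\infty$. This minimizes $f_1+f_2$ with $z_1+z_2$ fixed, giving $(\Omega z,\,z-\Omega z,\,-z)$.
3. Pivot along $u^{23}$ on agent 2, giving $(\Omega z,0,-\Omega z)$.
4. Run (9) with $S=\operatorname{supp}u^{13}$ and $J=\{3\}$. Since $\dot z_3=-cQ_3z_3$, time $1/c$ multiplies the values by $e^{-Q_3}$.

As $\delta\to0$, the matrix $e^{-Q_3}\Omega$ tends to $e_1e_1^\top\Omega$, which is twice a nonzero projection. The composition therefore tends to a linear expanding map $\mathcal X$ with $\kappa=2$.

Fix $x^0\in\mathcal L\setminus\ker P$, and take $\varepsilon$ from Lemma 3 with $\kappa'=3/2$. This $\varepsilon$ does not depend on the costs. Choose $\delta$ so that the composition is within $\varepsilon/2$ of $\mathcal X$, and realize the composition to within $\varepsilon/2$. Lemma 3 now applies. ∎

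### H. Proof of Theorem 4

We use the following fact, which follows by induction. If $u_m\ge0$ and
$$u_{m+1}\le(1-b/m)u_{m-1}+\mathcal O(m^{-p-1})\tag{21}$$
for large $m$, with $b>2p>0$, then $u_m=\mathcal O(m^{-p})$.

*Part 1.* Add constants so that all $F_i\ge0$. The step-sizes do not increase, so (4) shows that $V$ does not increase. Hence $F(x(t))\le V(0)(n_0+t)/a$, and strong convexity gives $\|x(t)\|=\mathcal O(\sqrt t)$.

For sharpness, take $\mathcal L=\{(p,q,p+\delta q,q+\delta p):p,q\in\mathbb R\}$ with small $\delta>0$. Use the following program, raising counters by singleton phases.

1. Raise $\nu_2,\nu_4$ to $\delta^{-2}$, and then run $\{2,3,4\}$ for duration $a^{-1/2}$.
2. Raise $\nu_1,\nu_3$ to $\delta^{-4}$, and then run $\{1,3,4\}$ for duration $a^{-1/2}$.
3. Raise all counters to $\delta^{-4}+1$.

Its length is at most $4\delta^{-4}$. In each three-agent phase, the free coordinate relaxes at rate at least $ca$ toward the current weighted minimizer. That minimizer moves by only $\mathcal O(a^{-1/2})\|y\|$. As $a\to\infty$, the first such phase therefore minimizes
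$$(p+\delta q)^2+\delta^2\big(q^2+(q+\delta p)^2\big)$$
over $q$. This gives $q=-kp$, where $k=(1+\delta^2)/(3\delta)$. By symmetry, the second phase gives $p=-kq$.

Thus $\Psi$ tends to $(p,q)\mapsto(k^2p,-kp)$, an expanding map with $\kappa=k^2$. Fix a large $a$, and apply Lemma 3 with $\kappa'=k^2/2$. The resulting exponent satisfies
$$\frac{\log(k^2/2)}{\log(4\delta^{-4}+2)}\longrightarrow\frac12\qquad(\delta\to0).$$

*Part 2.* Keep $F_i\ge0$, and put $\underline\eta_m=a/(n_0+H(m+1))$. The function $\hat\Phi_m$ is $\mu\underline\eta_m$-strongly convex. By (5),
$$V(t_{m+1})\le\hat\Phi_m(x(t_{m+1}))+\frac{\mathcal E_m}8\le\hat\Phi_m(x^*)+\frac{2\mathcal E_m}{\mu\underline\eta_m}.\tag{22}$$
We have $\hat\Phi_m(x^*)=\mathcal O(1/m)$, and (4) gives $\mathcal E_m\le2(V(t_{m-1})-V(t_{m+1}))$. Therefore
$$\big(1+\mu\underline\eta_m/4\big)V(t_{m+1})\le V(t_{m-1})+\mathcal O(m^{-2}).$$
Since $m\mu\underline\eta_m/4\to a\mu/(4H)>2$, (21) and the monotonicity of $V$ give $V(t)=\mathcal O(1/t)$. Hence $F(x(t))$ and $x(t)$ are bounded.

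*Part 3.* All agents now use $\eta_m=a/(n_0+m)$ in slot $m$. Shift $F$ so that $F(x^*)=0$. Let $U_m$ be $V(t_m)$ computed with weight $\eta_{m-1}$, and put $U_m^+=\max\{U_m,0\}$. By (1),
$$U_m\ge\frac\gamma2\|Ax(t_m)\|^2-\eta_{m-1}\|\lambda^*\|\,\|Ax(t_m)\|,$$
so $\|Ax(t_m)\|=\mathcal O(m^{-1}+\sqrt{U_m^+})$. For any fixed $\varepsilon>0$, the change of weight at $t_m$ therefore adds
$$J_m=(\eta_m-\eta_{m-1})F(x(t_m))\le Cm^{-2}\|Ax(t_m)\|\le\frac\varepsilon mU_m^++C_\varepsilon m^{-3}.$$
Inequality (4) gives
$$U_m\le U_{m-1}+J_{m-1},\qquad U_{m+1}\le U_{m-1}+J_{m-1}+J_m-\mathcal E_m/2.$$
As in (22), $U_{m+1}\le2\mathcal E_m/(\mu\eta_m)$. Combining these bounds, for large $m$,
$$U_{m+1}^+\le\Big(1-\frac{a\mu/4-3\varepsilon}m\Big)U_{m-1}^++\mathcal O(m^{-3}).$$
Choose $\varepsilon$ with $a\mu/4-3\varepsilon>4$. By (21), $U_m^+=\mathcal O(m^{-2})$. It follows that $\|Ax(t_m)\|=\mathcal O(1/m)$ and $F(x(t_m))\le U_m/\eta_{m-1}\le C/m$. Inequality (1) supplies the matching lower bound on $F(x(t_m))$. ∎
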